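# Optimal granule cell layers and a sharp limit on sparseness for online learning on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Models of the cerebellar granule cell layer usually fix a type of neuron and ask which threshold is best. We optimize the entire layer, allowing any number of neurons, any input weights, and a different nondecreasing nonlinearity for each neuron. Inputs are uniform on the sphere $\mathbb S^d$, $d\ge2$. The task is a random function with frequencies up to $k$ and $n_k$ degrees of freedom, and the readout follows an online climbing fiber rule with a stable learning rate.

We prove that a randomly wired layer can reach any fixed accuracy in $O(n_k)$ trials. This is optimal among all algorithms up to a constant independent of $d$ and $k$. When $d$ and $k$ are both large, the coding level $(1+2k/d)^{-d}$ is a sharp threshold. With $k$ replaced by $(1-\varepsilon)k$ in this formula, $O_\varepsilon(n_k)$ trials suffice. With $(1+\varepsilon)k$, every layer is slower by a factor exponential in $\min(k,d)$. Moreover, every layer that learns in $O(n_k)$ trials places a constant share of its mean squared activity in firing rates that are exceeded with probability $(1+\Theta(k)/d)^{-d}$, once $k$ is large. Threshold-linear neurons cannot attain the optimum when $d\gg k\gg1$.

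## Introduction

Each Purkinje cell learns from a very large population of granule cells, and the fraction of these cells that should be active has been debated for fifty years. Marr (1969) and Albus (1971) argued that this coding level should be small. Analyses of random categorization support them (Barak et al., 2013; Babadi and Sompolinsky, 2014), although excessive sparseness slows learning (Cayco-Gajic et al., 2017). Experiments find sparse activity in the insect mushroom body (Turner et al., 2008) and dense activity in the cerebellum (Knogler et al., 2017).

Xie et al. (2023) proposed that the difference reflects the task. For threshold-linear neurons with random weights and a shared threshold, they found that low coding levels favor rapidly varying targets and high coding levels favor slowly varying ones. Their evidence combines an approximate formula for the error of least squares with simulations, including simulations of an online climbing fiber rule.

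That analysis searches a one-parameter family of representations, which leaves three questions. Could other nonlinearities, weights or heterogeneous thresholds remove the dependence on the task? If not, which coding level does a given task require? And how close can this architecture come to an ideal learner?

We answer these questions for online learning with inputs on a sphere. The only restriction on a granule cell is that its rate is a nonnegative, nondecreasing function of its summed input. Such cells can match an ideal learner up to a constant factor, in every dimension and at every bandwidth. To do so they must use coding levels in a range set by the task, and we locate the sparse end of that range exactly when dimension and bandwidth are large.

## Results

As in Xie et al. (2023), the task variables $\mathbf x$ are uniform on the unit sphere in $\mathbb R^D$. We write $d=D-1$ and assume $d\ge2$. A *layer* is a nonzero vector $\mathbf h=(h_1,\dots,h_M)$ of square-integrable functions of $\mathbf x$. The *coding level* of neuron $i$ is the probability that $h_i(\mathbf x)\ne0$. The layer is *monotone* if

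$$h_i(\mathbf x)=\phi_i(\mathbf u_i\cdot\mathbf x),\qquad \|\mathbf u_i\|=1,\quad \phi_i\ge0\text{ and nondecreasing}. \tag{1}$$

Thresholds, gains and weight norms are absorbed into $\phi_i$. Sparse connectivity and linear feedforward inhibition are therefore included.

The readout starts from $\mathbf w_0=0$ and learns a target $F$ from independent inputs by the climbing fiber rule

$$\mathbf w_{t+1}=\mathbf w_t+\eta_t\big(F(\mathbf x_t)-\mathbf w_t\cdot\mathbf h(\mathbf x_t)\big)\mathbf h(\mathbf x_t),\qquad 0\le\eta_t\,\mathbb E\|\mathbf h(\mathbf x)\|^2\le2 . \tag{2}$$

We call such a rule *stable*. An update multiplies the error on the current pattern by $1-\eta_t\|\mathbf h(\mathbf x_t)\|^2$, and the condition keeps this factor at least $-1$ on average.

Let $\Pi_k$ project onto the spherical harmonics of frequency at most $k$, a space of dimension $n_k$. In the *task of bandwidth* $k\ge1$, the target has independent $\mathcal N(0,1/n_k)$ coordinates in an orthonormal basis of this space. Let $P_k(\mathbf h)$ be the smallest number of trials in which a stable rule reaches mean squared error $1/4$ (see Methods). No algorithm of any kind reaches this error with fewer than $\frac34n_k$ examples (Appendix, Section 3).

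Two quantities recur:

$$f_\rho=\Big(1+\frac{2\rho}{d}\Big)^{-d}\quad(\rho\ge0),\qquad\qquad m=\frac{kd}{2k+d}. \tag{3}$$

The first assigns a coding level to a frequency $\rho$. It is of order $\rho^{-d}$ for fixed $d$ and large $\rho$, and it tends to $e^{-2\rho}$ as $d\to\infty$. The second lies between $\frac13\min(k,d)$ and $\min(k,d)$. The letters $c$ and $C$ denote positive absolute constants.

### Monotone neurons learn at the information-theoretic limit

**Theorem 1.** *Let $d\ge2$, $k\ge1$ and $\varepsilon,\delta\in(0,\frac12]$. Put $\Gamma=C\varepsilon^{-3/2}n_k$, and suppose that*

$$M\ge C\Gamma(D\log\Gamma+1/\delta),\qquad P\ge C\Gamma/\delta^2 .$$

*There are a random monotone layer of $M$ neurons and a stable rule such that, for every square-integrable target $F$, the expected error after $P$ trials is at most*

$$\|F-\Pi_kF\|^2+\delta\|F\|^2 .$$

*The neurons are drawn independently, with uniform directions $\mathbf u_i$, and conditioned on an event of probability at least $1-\delta$. If $\varepsilon^{3/2}m\ge72$, every neuron has coding level at most $f_{(1-\varepsilon)k}$.*

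Taking $\varepsilon=\frac12$, $\delta=\frac14$ and a favorable realization of the wiring gives

$$\tfrac34\,n_k\ \le\ \min_{\mathbf h\text{ monotone}}P_k(\mathbf h)\ \le\ Cn_k\qquad\text{for all }d\ge2,\ k\ge1. \tag{4}$$

The difficulty is that high frequencies oscillate, while a monotone neuron cannot. Any oscillating tuning curve is the difference of two monotone staircases, but the staircases may have far more power (mean squared activity) than their difference. We show that for sufficiently sparse tuning curves they have at most four times as much.

Theorem 1 also applies to the Gaussian process targets of Xie et al. (2023), for every length scale and dimension $D\ge3$.

**Corollary.** *Let $F$ be a centered, rotation-invariant Gaussian process with $\mathbb E\|F\|^2=1$, whose variance per harmonic is nonincreasing in frequency. Let $E_*(P)$ be the Bayes-optimal error given $P\ge1$ examples. For each $\delta\in(0,\frac12]$, some monotone layer and stable rule reach error $E_*(P)+\delta$ in at most $CP/\delta^3$ trials.*

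### Sparseness has a sharp limit

The next bound does not require monotonicity.

**Theorem 2.** *Let $\varepsilon>0$ and $\ell=\log(1+\varepsilon)$. If every neuron of a layer $\mathbf h$ has coding level at most $f_{(1+\varepsilon)k}$, then*

$$P_k(\mathbf h)\ \ge\ \frac{n_k}{15}\exp\Big(\frac m2\min(\ell,\ell^{3/2})\Big).$$

Together, Theorems 1 and 2 establish a transition at

$$f_k=(1+2k/d)^{-d}. \tag{5}$$

Fix $\varepsilon\in(0,\frac12]$ and let $\min(k,d)\to\infty$, with no condition on the ratio $k/d$. Restricting coding levels to $f_{(1-\varepsilon)k}$ costs a bounded factor in learning time. Restricting them to $f_{(1+\varepsilon)k}$ costs a factor of order at least $\exp(c\varepsilon^{3/2}m)$, however many neurons are used.

### Every efficient layer has a task-dependent coding level

A converse statement, that dense layers are slow, needs care. Adding a tiny baseline makes every neuron active for every input and hardly changes learning. We therefore measure the coding level at each firing rate.

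Let $f_i(y)$ be the probability that $h_i(\mathbf x)>y$, so that $\mathbb E h_i^2=\int_0^\infty2yf_i(y)\,dy$. The *coding profile* of a monotone layer is the probability measure

$$\nu(I)=\frac1{\mathbb E\|\mathbf h\|^2}\sum_i\int_0^\infty2yf_i(y)\,\mathbf 1\{f_i(y)\in I\}\,dy,\qquad I\subset(0,1]. \tag{6}$$

It gives the share of the layer's power carried at each coding level. For binary neurons with coding level $f$, it is a point mass at $f$.

**Theorem 3.** *Let $\mathbf h$ be a monotone layer with coding profile $\nu$.*

*(a) Define $\beta$ on $(0,1]$ by $\beta(f_\rho)=\sqrt{\dfrac{(\rho+1)(\rho+d)}{k(k+d)}}$. Then*

$$P_k(\mathbf h)\ge\frac{n_k}{160\int\beta\,d\nu}.$$

*(b) If $P_k(\mathbf h)\le An_k$ with $A\ge1$, then $\nu([f_{\rho_+},f_{\rho_-}])\ge1/(144A)$, where*

$$\rho_-=\max\Big(0,\frac k{(1440A)^2}-1\Big),\qquad \rho_+=k\,e^{\max(s,\,s^{2/3})},\qquad s=\frac{2\log(400A)}m .$$

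By part (a), binary neurons at a fixed coding level lose a factor of order at least $k$ in fixed dimension, and at least $\sqrt k$ when $d\gg k$.

Part (b) shows that no choice of weights, thresholds or monotone nonlinearities removes the dependence on the task. For fixed $A$ and large $k$, both $\rho_-$ and $\rho_+$ are of order $k$, uniformly in $d$. An efficient layer must thus use coding levels of order $k^{-d}$ in fixed dimension, and $e^{-\Theta(k)}$ when $d\ge k$. Tasks of sufficiently different bandwidths require disjoint ranges.

### Threshold-linear neurons do not reach the optimum

For $k=1$, our construction is a threshold-linear neuron with coding level $1/2$, apart from a saturation of the highest rates. At high bandwidth this nonlinearity is not enough.

**Proposition 4.** *For each $k\ge2$ and all sufficiently large $D$, every layer of threshold-linear neurons, with arbitrary weights and thresholds, has $P_k(\mathbf h)\ge ck^{2/3}n_k$.*

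Equation 4 therefore fails within the usual model, even with heterogeneous thresholds.

### Noise imposes the same limits on every plasticity rule

Suppose that each neuron's output carries independent additive noise of mean zero and variance $\tau^2$. Let $R_k(\mathbf h)$ be the smallest signal-to-noise ratio $\mathbb E\|\mathbf h\|^2/\tau^2$ at which a linear readout reaches error $1/4$ on the task of bandwidth $k$. The weights may be chosen with full knowledge of $F$.

**Proposition 5.** *Theorems 2 and 3 and Proposition 4 hold with $R_k/4$ in place of $P_k$. Some realization of the layer in Theorem 1 has $R_k\le C\varepsilon^{-3/2}n_k$.*

## Discussion

For online learning on the sphere, random expansion through monotone neurons can be as fast as an ideal learner, up to a constant factor. It achieves this only with a coding profile that is matched to the task.

### Relation to earlier theories

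The closest work is Xie et al. (2023), which supplies the model, the frequency description of tasks and the hypothesis of task dependence. Bordelon and Pehlevan (2022) relate learning by a delta rule to the spectrum of a population code.

Results on learning harmonics with random features or kernels typically fix the degree and let the dimension grow (Ghorbani et al., 2021; Xiao et al., 2022), or have constants that depend on the dimension (Bach, 2017). Activation functions have been designed without a monotonicity constraint (Simon et al., 2022; Wang and Bento, 2023), and nonnegative codes have been optimized for other objectives (Dorrell et al., 2026). We know of no earlier dimension-free optimality result for monotone neurons, and no earlier sharp threshold for the coding level over all layers.

Several of our tools are classical. Section 3 of the Appendix combines a sampling argument of Rahimi and Recht (2008) with a loss bound of Cesa-Bianchi et al. (1996). Theorem 2 follows the small-set argument of Kahn et al. (1988), using the inequality of Lieb (1983) and Beckner (1993). Theorem 3 uses a heat flow bound of the kind in Ledoux (1994). The comparison of successive lobes goes back to Sturm and to Makai (1952). The angle underlying Equation 5 occurs in bounds on spherical codes (Kabatiansky and Levenshtein, 1978), and truncated zonal functions occur in bounds on designs (Yudin, 1997).

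### Assumptions and limitations

Our constants are large. The theorems describe scaling and do not predict a numerical optimum for a small task. The dense end of the efficient range is determined only up to a constant factor in $\rho$.

The lower bounds require either the stability condition in Equation 2 or noise. Some such assumption is necessary. Consider the nonlinearity $2+t+\lambda\sum_{j\le k}G_j(t)$, with $G_j$ as in Methods and $\lambda>0$ small. It is monotone, and its coding profile is close to that of $2+t$ for every $k$. Yet $n_k$ generic neurons of this type span the range of $\Pi_k$, so noiseless least squares recovers the target from $n_k$ examples.

Theorem 1 uses full connectivity, readout weights of both signs and averaging of weights over trials. Theorem 3 does not cover nonlinear feedback inhibition, although Theorem 2 does.

### Implications for granule cell recordings

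The fraction of active cells need not reveal whether a layer is efficient. Silent cells lower it, and weak responses raise it, with little or no effect on learning. The quantity constrained by the task is the coding profile, which can be estimated from distributions of firing rates. Dense activity during a high-bandwidth task is consistent with efficient learning in this model only if rare, strong responses carry a share of the power that does not vanish as the bandwidth grows.

## Methods

### Learning and performance

The rates $\eta_t$ are fixed before training and may depend on the layer and on $k$. After $P$ trials, the readout uses $\mathbf w_P$ or any fixed convex combination $\mathbf w$ of $\mathbf w_0,\dots,\mathbf w_P$. The error is $\mathbb E\|F-\mathbf w\cdot\mathbf h\|^2$, averaged over training inputs and over the target and wiring when these are random. Norms of functions are in $L^2$ of the uniform probability measure unless indicated otherwise.

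### Spherical harmonics

The harmonics of frequency $j$ have Laplace eigenvalue $\Lambda_j=j(j+d-1)$. Their dimension $N_j$ is nondecreasing in $j$, and

$$\frac{N_k}{n_k}=\frac{d(2k+d-1)}{(2k+d)(k+d-1)},\qquad\text{so}\qquad(k+1)N_k\le4mn_k. \tag{7}$$

We write $F_j$ for the component of $F$ at frequency $j$.

Let $S(\alpha)$ be the measure of a cap of angular radius $\alpha$, so that $S'(\alpha)\propto\sin^{d-1}\alpha$. We regard a nonlinearity as a function of either $t=\mathbf u\cdot\mathbf x$ or $\alpha=\arccos t$.

Let $G_j$ be the Gegenbauer polynomial of index $b=(d-1)/2$, normalized by $G_j(1)=1$. On $[-1,1]$ it satisfies $|G_j|\le1$ and $|G_j'|\le\Lambda_j/d$. Also $\int G_j^2\,dS=1/N_j$, and (Szegő, 1975, Section 4.7)

$$G_{j-1}=tG_j+\frac{1-t^2}jG_j',\qquad G_{j-1}'=\frac{j+d-2}j\,(tG_j'-jG_j). \tag{8}$$

Put $\hat\phi(j)=\int\phi\,G_j\,dS$. The Funk–Hecke formula states that $\mathbb E_{\mathbf u}[\phi(\mathbf u\cdot\mathbf x)F_j(\mathbf u)]=\hat\phi(j)F_j(\mathbf x)$.

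## References

- Albus JS. 1971. A theory of cerebellar function. *Math Biosci* 10:25–61.
- Babadi B, Sompolinsky H. 2014. Sparseness and expansion in sensory representations. *Neuron* 83:1213–1226.
- Bach F. 2017. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18:1–53.
- Barak O, Rigotti M, Fusi S. 2013. The sparseness of mixed selectivity neurons controls the generalization-discrimination trade-off. *J Neurosci* 33:3844–3856.
- Beckner W. 1993. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Ann Math* 138:213–242.
- Bordelon B, Pehlevan C. 2022. Population codes enable learning from few examples by shaping inductive bias. *eLife* 11:e78606.
- Boucheron S, Bousquet O, Lugosi G. 2005. Theory of classification: a survey of some recent advances. *ESAIM Probab Stat* 9:323–375.
- Cayco-Gajic NA, Clopath C, Silver RA. 2017. Sparse synaptic connectivity is required for decorrelation and pattern separation in feedforward networks. *Nat Commun* 8:1116.
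- Cesa-Bianchi N, Long PM, Warmuth MK. 1996. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans Neural Netw* 7:604–619.
- Dorrell W, Latham PE, Whittington J. 2026. Convex efficient coding. arXiv:2601.10482.
- Ghorbani B, Mei S, Misiakiewicz T, Montanari A. 2021. Linearized two-layers neural networks in high dimension. *Ann Stat* 49:1029–1054.
- Kabatiansky GA, Levenshtein VI. 1978. Bounds for packings on a sphere and in space. *Probl Inf Transm* 14:1–17.
- Kahn J, Kalai G, Linial N. 1988. The influence of variables on Boolean functions. *FOCS*, 68–80.
- Knogler LD, Markov DA, Dragomir EI, Štih V, Portugues R. 2017. Sensorimotor representations in cerebellar granule cells in larval zebrafish are dense, spatially organized, and non-temporally patterned. *Curr Biol* 27:1288–1302.
- Ledoux M. 1994. A simple analytic proof of an inequality by P. Buser. *Proc Am Math Soc* 121:951–959.
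- Lieb EH. 1983. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Ann Math* 118:349–374.
- Makai E. 1952. On a monotonic property of certain Sturm–Liouville functions. *Acta Math Acad Sci Hung* 3:165–172.
- Marr D. 1969. A theory of cerebellar cortex. *J Physiol* 202:437–470.
- Micchelli CA, Wahba G. 1981. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 329–348. Academic Press.
- Rahimi A, Recht B. 2008. Weighted sums of random kitchen sinks. *NeurIPS*.
- Simon JB, Anand S, DeWeese MR. 2022. Reverse engineering the neural tangent kernel. *ICML*.
- Szegő G. 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Turner GC, Bazhenov M, Laurent G. 2008. Olfactory representations by *Drosophila* mushroom body neurons. *J Neurophysiol* 99:734–746.
- Wang J, Bento J. 2023. Optimal activation functions for the random features regression model. arXiv:2206.01332.
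- Xiao L, Hu H, Misiakiewicz T, Lu YM, Pennington J. 2022. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846.
- Xie M, Muscinelli SP, Harris KD, Litwin-Kumar A. 2023. Task-dependent optimal representations for cerebellar learning. *eLife* 12:e82914.
- Yudin VA. 1997. Lower bounds for spherical designs. *Izv Math* 61:673–683.

## Appendix 1

Throughout, $a=d/2$, and $\alpha_\rho\in(0,\pi/2]$ is defined by $\sin\alpha_\rho=a/(a+\rho)$. Thus $f_\rho=\sin^d\alpha_\rho$ and $m=ka/(k+a)$.

### 1 Spherical caps

**Lemma 1.** *(i) For $\alpha<\pi/2$, we have $S(\alpha)\le S'(\alpha)\tan\alpha/d$ and $S(\alpha)\le\sin^d\alpha$.*

*(ii) If $S(\alpha)=f_\rho$, then $S'(\alpha)\le\sqrt{5(\rho+1)(\rho+d)}\,S(\alpha)$.*

*Proof.* (i) For $0\le\theta\le\alpha$ we have $S'(\theta)\le S'(\theta)\cos\theta/\cos\alpha$. Integrating gives the first inequality. That inequality says that $S/\sin^d\alpha$ is nondecreasing, and this ratio equals $1/2$ at $\pi/2$.

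(ii) On $(0,\pi/2]$ put $z=\cot\alpha$ and $H=dz+\sqrt d$. Since $H(z+\sqrt d)\ge d(1+z^2)$,

$$\Big(\frac{S'}H\Big)'=S'\,\frac{(d-1)zH+d(1+z^2)}{H^2}\le S'.$$

Integrating from $0$ gives $S'\le HS$. By (i), $\sin\alpha\ge a/(a+\rho)$, so

$$H\le2\sqrt{\rho(\rho+d)}+\sqrt d\le\sqrt{5(\rho+1)(\rho+d)}.$$

Beyond $\pi/2$, the ratio $S'/S$ decreases and is at most $\sqrt d$. ∎

### 2 Construction of the nonlinearities

We say that a finite family of continuous, nonnegative, nondecreasing nonlinearities *covers* a set of frequencies at *cost* $\Gamma$ if

$$\sum_\phi\hat\phi(j)^2\ge1\ \text{ for each }j\text{ in the set},\qquad\sum_\phi\|\phi\|^2\le\Gamma .$$

Costs add when families are joined. This section proves the following.

**Lemma 2.** *For $\varepsilon\in(0,\frac12]$, the frequencies $0,\dots,k$ can be covered at cost $C\varepsilon^{-3/2}n_k$. If $\varepsilon^{3/2}m\ge72$, all the nonlinearities can be taken to vanish for $\alpha\ge\alpha_{(1-\varepsilon)k}$.*

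#### 2.1 Lobes of the Gegenbauer polynomials

Let $\psi_{j,r}$ equal $G_j(\cos\alpha)$ up to its $r$th zero in $\alpha$, and zero afterwards.

**Lemma 3.** *Let $d\ge3$ and $j\ge1$.*

*(i) If the $r$th zero is at most $\pi/2$, then $\|\psi_{j,r}\|^2\ge r/((j+1)N_j)$.*

*(ii) For $0<\varepsilon<1$, at least $\lfloor\varepsilon^{3/2}m_j/19\rfloor$ zeros lie in $(0,\alpha_{(1-\varepsilon)j}]$, where $m_j=ja/(j+a)$.*

*Proof.* The function $U=\sin^b\alpha\;G_j(\cos\alpha)$ satisfies (Szegő, 1975, Section 4.7)

$$U''+QU=0,\qquad Q=(j+b)^2-\frac{b(b-1)}{\sin^2\alpha},$$

and $U^2d\alpha$ is proportional to $G_j^2\,dS$. Since $b\ge1$, the function $Q$ is nondecreasing on $(0,\pi/2]$. It is symmetric about $\pi/2$.

(i) The zeros divide $(0,\pi)$ into $j+1$ lobes. At a zero $\theta\le\pi/2$, consider the two adjacent lobes $U_\pm(s)=|U(\theta\pm s)|$. They have the same initial value and slope, and $Q(\theta+s)\ge Q(\theta-s)$. While both are positive,

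$$(U_-'U_+-U_-U_+')'=\big(Q(\theta+s)-Q(\theta-s)\big)U_+U_-\ge0.$$

Hence $U_+/U_-$ is nonincreasing from its initial limit $1$. It follows that $U_+\le U_-$ and that $U_+$ vanishes no later than $U_-$.

The integrals of $U^2$ over the lobes are therefore symmetric and nonincreasing toward the middle. Since $r\le(j+1)/2$, the first $r$ lobes carry at least the fraction $r/(j+1)$ of the total.

(ii) Consider the angles $\alpha_\rho$ with $(1-\varepsilon)j\le\rho\le(1-\varepsilon/2)j$. Using $j+b\ge(b/a)(j+a)$ and $b/a\ge2/3$,

$$Q(\alpha_\rho)\ge\frac{b^2}{a^2}\big[(j+a)^2-(\rho+a)^2\big]\ge\frac49\cdot\frac\varepsilon2\,j(j+a).$$

On the same range,

$$\Big|\frac{d\alpha_\rho}{d\rho}\Big|=\frac a{(a+\rho)\sqrt{\rho(\rho+2a)}}\ge\frac a{(a+j)\sqrt{2j(j+a)}}.$$

The length of this interval of angles, multiplied by the minimum of $\sqrt Q$ on it, is thus at least $\varepsilon^{3/2}m_j/6$. Sturm's comparison theorem gives the claim, because $6\pi<19$. ∎

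#### 2.2 A single lobe

The function $\psi_{j,1}$ is nonnegative and nondecreasing in $t$. Beyond the largest root of $G_i$, we have $G_i'/G_i\ge i/(1+t)$, because all $i$ roots exceed $-1$. By Equation 8,

$$G_{i-1}-G_i=(1-t)\big[(1+t)G_i'/i-G_i\big]\ge0$$

there. The largest roots increase with the degree, so $G_i\ge G_j$ on the support of $\psi_{j,1}$ for all $i\le j$. Consequently $\hat\psi_{j,1}(i)\ge\|\psi_{j,1}\|^2$. After rescaling,

$$\psi_{j,1}\text{ covers }0,\dots,j\text{ at cost }\|\psi_{j,1}\|^{-2}. \tag{A1}$$

This proves Lemma 2 when $\varepsilon^{3/2}m<72$. If $d\ge3$, Lemma 3(i) and Equation 7 bound the cost for $j=k$ by $4mn_k\le288\varepsilon^{-3/2}n_k$. If $d=2$, then $G_k\ge\frac12$ on the cap $t\ge1-1/\Lambda_k$, which has measure $1/(2\Lambda_k)$. The cost is then at most $8\Lambda_k\le8n_k$.

#### 2.3 Staircases

Now let $\varepsilon^{3/2}m\ge72$, which implies $d\ge3$. Put

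$$\alpha_*=\alpha_{(1-\varepsilon)k},\qquad j_0=\lceil(1-\varepsilon/2)k\rceil,\qquad r=\lfloor\varepsilon^{3/2}m/72\rfloor,\qquad B=\lceil k/(16d)\rceil .$$

Since $(1-\varepsilon)k\ge k/2$,

$$\tan^2\alpha_*\le\frac{d^2}{k(k+2d)}. \tag{A2}$$

Fix $j\in[j_0,k]$. Then $m_j\ge3m/4$ and $(1-\varepsilon/2)j\ge(1-\varepsilon)k$. Lemma 3(ii), applied with $\varepsilon/2$, shows that the $r$th zero $\theta$ of $G_j(\cos\alpha)$ is at most $\alpha_*$. Write $\psi=\psi_{j,r}$, and let a dot denote $d/d\alpha$. As $\psi$ is a Dirichlet eigenfunction of the cap of radius $\theta$, we have $\|\dot\psi\|^2=\Lambda_j\|\psi\|^2$.

*Monotonicity costs a factor of at most four.* Define

$$\phi_\pm(\alpha)=\int_\alpha^\pi\max(\mp\dot\psi,0),\qquad V=\phi_++\phi_- .$$

Both $\phi_\pm$ are nonnegative, nondecreasing in $t$ and zero for $\alpha\ge\theta$, and $\phi_+-\phi_-=\psi$. Integration by parts and Lemma 1(i) give

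$$\|V\|^2=2\int_0^\theta V|\dot\psi|\,S\,d\alpha\le\frac{2\tan\alpha_*}d\,\|V\|\,\|\dot\psi\|.$$

By Equation A2 and $\Lambda_j\le k(k+2d)$,

$$\|\phi_+\|^2+\|\phi_-\|^2\le\|V\|^2\le4\|\psi\|^2. \tag{A3}$$

*One pair covers $B$ frequencies.* We claim that

$$\hat\psi(i)\ge\tfrac12\|\psi\|^2\qquad\text{if }j-B<i\le j\text{ and }i\ge j_0. \tag{A4}$$

Since $\hat\psi(j)=\|\psi\|^2$, we may assume $B>1$, so that $k>16d$. Let $\mathbf g_l=(G_l,\ \sin\alpha\;G_l'/l)^{\mathsf T}$, evaluated at $t=\cos\alpha$. Equation 8 becomes

$$\mathbf g_{l-1}=\begin{pmatrix}1&0\\0&1+\frac{d-1}{l-1}\end{pmatrix}\begin{pmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{pmatrix}\mathbf g_l .$$

For $l>j_0$ and $\alpha\le\alpha_*\le d/k$, this product differs from the identity by at most $\alpha+(d-1)/(l-1)\le3d/k$ in operator norm. Fewer than $k/(16d)$ steps lead from $j$ to $i$, so

$$|G_i-G_j|\le(e^{3/16}-1)\,|\mathbf g_j|\qquad(\alpha\le\theta).$$

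Also $\int_0^\theta|\mathbf g_j|^2dS=(1+\Lambda_j/j^2)\|\psi\|^2\le3\|\psi\|^2$, because $j>d$. As $\sqrt3(e^{3/16}-1)<\frac12$, the Cauchy–Schwarz inequality gives Equation A4.

*Total cost.* By Equation A4, $\hat\phi_+(i)^2+\hat\phi_-(i)^2\ge\|\psi\|^4/8$. By Equation A3 and Lemma 3(i), the rescaled pair covers the frequencies in Equation A4 at cost

$$32\|\psi\|^{-2}\le32(k+1)N_j/r .$$

Use one pair for each of $j=k,k-B,k-2B,\dots$ that is at least $j_0$. Monotonicity of $N_j$ bounds the sum of these $N_j$ by $N_k+n_k/B$. Moreover $(k+1)/B\le32\min(k,d)\le96m$. By Equation 7, the frequencies $j_0,\dots,k$ are covered at cost at most

$$3200\,mn_k/r\le C\varepsilon^{-3/2}n_k .$$

Finally, $\psi_{j_0,1}$ also vanishes beyond $\alpha_*$. By Equation A1, it covers $0,\dots,j_0$ at cost at most

$$(k+1)N_{j_0}\le\frac{(k+1)n_k}{k-j_0+1}\le\frac{4n_k}\varepsilon .$$

This proves Lemma 2. ∎

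### 3 Learning with a finite random layer

#### 3.1 Proof of Theorem 1

Take the family from Lemma 2, with cost $\Gamma=C\varepsilon^{-3/2}n_k\ge D+1$. For each neuron, choose $\phi$ with probability proportional to $\|\phi\|^2$, choose $\mathbf u$ uniformly, and use the nonlinearity

$$\chi=\min\big(\phi/\|\phi\|,\ \sqrt\Gamma/2\big).$$

The bound on coding levels follows from Lemma 1(i).

Since $\max(z-y,0)\le z^2/(4y)$ and $|G_j|\le1$, clipping changes each coefficient of $\phi/\|\phi\|$ by at most $1/(2\sqrt\Gamma)$. Before clipping, the mean squared coefficient at frequency $j\le k$ is at least $1/\Gamma$. The triangle inequality gives

$$\lambda_j:=\mathbb E\hat\chi(j)^2\ge\frac1{4\Gamma}\quad(j\le k),\qquad\|\chi\|\le1 .$$

*The activity is uniformly bounded.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For $M$ independent samples and a class of sets of VC dimension at most $v$, with probability at least $1-\delta'$, every set of probability $p$ has empirical frequency at most

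$$2p+\frac4M\big(v\log(2M+1)+\log(4/\delta')\big).$$

Fix an integer $l\ge0$ with $2^l\le\sqrt\Gamma$. The sets $\{(\chi,\mathbf u):\chi(\mathbf u\cdot\mathbf x)>2^l\}$, indexed by $\mathbf x$, have the form $\{\mathbf u\cdot\mathbf x>\theta_\chi\}$. Their VC dimension is therefore at most $D+1$. Pointwise,

$$\chi^2\le1+4\sum_l4^l\,\mathbf 1\{\chi>2^l\},\qquad\sum_l4^l\,\mathbf 1\{\chi>2^l\}\le\tfrac43\chi^2 .$$

A union bound over $l$ shows that, with probability at least $1-\delta$,

$$\sup_{\mathbf x}\frac{\|\mathbf h(\mathbf x)\|^2}M\le1+\frac{32}3+\frac{C\Gamma}M\big(D\log M+\log(\Gamma/\delta)\big)\le13. \tag{A5}$$

The last inequality follows from the assumption on $M$. We condition on this event.

*A good readout exists.* Define $W(\chi,\mathbf u)=\sum_{j\le k}\hat\chi(j)F_j(\mathbf u)/\lambda_j$. The Funk–Hecke formula and orthogonality give

$$\mathbb E[W\chi(\mathbf u\cdot\mathbf x)]=\Pi_kF(\mathbf x),\qquad\mathbb EW^2\le4\Gamma\|F\|^2 .$$

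Put $w_i^*=W(\chi_i,\mathbf u_i)/M$. Before conditioning,

$$\mathbb E\|\mathbf w^*\|^2\le\frac{4\Gamma}M\|F\|^2,\qquad\mathbb E\|F-\mathbf w^*\cdot\mathbf h\|^2\le\|F-\Pi_kF\|^2+\frac{4\Gamma}M\|F\|^2. \tag{A6}$$

Conditioning multiplies each expectation by at most $(1-\delta)^{-1}$.

*The rule competes with this readout.* Take $\eta=\delta/(13M)$, which is stable. Let $e_t$ and $e_t^*$ be the residuals of $\mathbf w_t$ and $\mathbf w^*$ at $\mathbf x_t$. Then

$$\|\mathbf w_{t+1}-\mathbf w^*\|^2-\|\mathbf w_t-\mathbf w^*\|^2=2\eta e_t(e_t^*-e_t)+\eta^2e_t^2\|\mathbf h(\mathbf x_t)\|^2\le\eta\big(e_t^{*2}-(1-\delta)e_t^2\big).$$

Sum over $t<P$ and average over the inputs. By convexity, $\bar{\mathbf w}=P^{-1}\sum_{t<P}\mathbf w_t$ satisfies

$$(1-\delta)\,\mathbb E\|F-\bar{\mathbf w}\cdot\mathbf h\|^2\le\|F-\mathbf w^*\cdot\mathbf h\|^2+\frac{\|\mathbf w^*\|^2}{\eta P}. \tag{A7}$$

Averaging over the wiring bounds the error by

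$$(1-\delta)^{-2}\Big[\|F-\Pi_kF\|^2+\Big(\frac{4\Gamma}M+\frac{52\Gamma}{\delta P}\Big)\|F\|^2\Big]\le\|F-\Pi_kF\|^2+C\delta\|F\|^2 .$$

Replacing $\delta$ by $\delta/C$ completes the proof. ∎

#### 3.2 Comparison with an ideal learner

For a Gaussian target and given inputs, the best predictor is the conditional mean. It lies in a subspace of dimension at most $P$ determined by the inputs. Hence $E_*(P)$ is at least the sum of all but the $P$ largest covariance eigenvalues (Micchelli and Wahba, 1981). For the task of bandwidth $k$, this gives $E_*(P)\ge1-P/n_k$, which proves the lower bound in Equation 4.

For the Corollary, let $p_j$ be the variance per harmonic at frequency $j$, and let $k\ge0$ be maximal with $n_k\le P/\delta$. Since $p_{k+1}n_{k+1}\le1$,

$$\mathbb E\|F-\Pi_kF\|^2\le E_*(P)+Pp_{k+1}\le E_*(P)+\delta .$$

If $k\ge1$, apply Theorem 1 with $\varepsilon=\frac12$. If $k=0$, apply Equation A7 to one neuron $h=1$ with $\eta=\delta$. In both cases the error is at most $E_*(P)+C\delta$ after $CP/\delta^3$ trials. Rescale $\delta$ and fix a favorable wiring. ∎

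The covariance $\exp((t-1)/\gamma^2)$ used by Xie et al. (2023) has $p_j$ proportional to the modified Bessel function $I_{j+b}(\gamma^{-2})$. This decreases in $j$, so the Corollary applies.

### 4 Lower bounds

#### 4.1 Learning time and spectral power

Let $Tg=\sum_i\langle h_i,g\rangle h_i$, so that $\operatorname{tr}T=\mathbb E\|\mathbf h\|^2$. With $\Pi_{-1}=0$ and $n_{-1}=0$, the share of power at frequencies $j+1,\dots,k$ is

$$q(j,k)=\frac{\sum_i\|(\Pi_k-\Pi_j)h_i\|^2}{\sum_i\|h_i\|^2}.$$

**Lemma 4.** *Every layer satisfies*

$$P_k\ge\frac{3n_k}{16\,q(-1,k)},\qquad\text{and}\qquad P_k\ge\frac{n_k}{16\,q(j,k)}\quad\text{whenever }n_j\le n_k/2 .$$

*The same inequalities hold for $R_k/4$.*

*Proof.* Since $\mathbf x_t$ is independent of $\mathbf w_t$, the residual after $s$ trials, averaged over training inputs, is $\prod_{t<s}(I-\eta_tT)F$. The mean residual of the final readout is therefore $\mu(T)F$, where $\mu$ is a convex combination of such products.

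On the spectrum of $T$, each factor lies in $[-1,1]$. By induction, $|\mu(\lambda)|\le1$ and $1-\mu(\lambda)\le\lambda\sum_{t<P}\eta_t$. The operator $L=I-\mu(T)^2$ thus satisfies

$$0\le L\le I,\qquad L\le4PT/\operatorname{tr}T. \tag{A8}$$

By Jensen's inequality, the error is at least

$$1-\frac{\operatorname{tr}(\Pi_kL)}{n_k}\ \ge\ 1-\frac{n_j+4Pq(j,k)}{n_k}.$$

Requiring this to be at most $1/4$ gives both claims.

With noise, the smallest possible error is

$$\min_{\mathbf w}\ \|F-\mathbf w\cdot\mathbf h\|^2+\tau^2\|\mathbf w\|^2=\langle F,(I-L)F\rangle,\qquad L=T(T+\tau^2I)^{-1}.$$

This $L$ satisfies Equation A8 with $4P$ replaced by $\operatorname{tr}T/\tau^2$. ∎

#### 4.2 Sparse neurons have little low-frequency power

**Lemma 5.** *If $h$ vanishes outside a set $E$ of measure at most $f_{(1+\varepsilon)k}$, and $\ell=\log(1+\varepsilon)>0$, then*

$$\|\Pi_kh\|^2\le\exp\Big(1-\frac m2\min(\ell,\ell^{3/2})\Big)\|h\|^2 .$$

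*Proof.* The sharp fractional Sobolev inequality on the sphere (Lieb, 1983; Beckner, 1993) states that, for $0<s<a$,

$$\|g\|_{L^{2a/(a-s)}}^2\le\sum_{j\ge0}\gamma_j\|g_j\|^2,\qquad\gamma_j=\prod_{i=0}^{j-1}\frac{a+i+s}{a+i-s}.$$

Take $g=\Pi_kh$. Hölder's inequality gives $\|g\mathbf 1_E\|^2\le\omega\|g\|^2$, where $\omega=f_{(1+\varepsilon)k}^{s/a}\,\gamma_k$. Since $\|g\|^2=\langle h,g\mathbf 1_E\rangle$, it follows that $\|g\|^2\le\omega\|h\|^2$.

Write $s=\zeta a$ with $0<\zeta\le\frac12$. We use $\log\frac{1+z}{1-z}\le2z+z^3$ on $[0,\frac12]$, together with

$$\sum_{i<k}\frac1{a+i}\le\frac1a+\log\Big(1+\frac ka\Big),\qquad\sum_{i<k}\Big(\frac a{a+i}\Big)^3\le\min\Big(k,1+\frac a2\Big)\le3m .$$

These bounds and concavity of the logarithm yield

$$\log\omega\le1-2\zeta a\log\Big(1+\frac{\varepsilon k}{a+k}\Big)+3m\zeta^3\le1-2m\zeta\ell+3m\zeta^3 .$$

The choice $\zeta=\min(\frac12,\sqrt{\ell/3})$ gives $\log\omega\le1-m\zeta\ell$, which proves the lemma. ∎

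Theorem 2 follows from Lemmas 4 and 5, because $3/(16e)>1/15$.

#### 4.3 Dense monotone neurons have little high-frequency power

**Lemma 6.** *Let $h$ be a monotone neuron, and let $f(y)$ be the probability that $h>y$. Then*

$$\sum_{j\ge k/2}\|h_j\|^2\le10\int_0^\infty2yf(y)\,\beta(f(y))\,dy,$$

*where $h_j$ is the component at frequency $j$ and the integrand is zero when $f(y)=0$.*

*Proof.* Let $\mathbf x$ be uniform, and draw $\mathbf x'$ from the heat kernel at $\mathbf x$ at time $t_0=4/\Lambda_k$. Then

$$\mathbb E\big(h(\mathbf x)-h(\mathbf x')\big)^2=2\sum_j(1-e^{-t_0\Lambda_j})\|h_j\|^2\ge2(1-e^{-1})\sum_{j\ge k/2}\|h_j\|^2. \tag{A9}$$

By isotropy, $\mathbf x'=\mathbf x\cos\theta+\mathbf v\sin\theta$, where $\mathbf v$ is a uniform unit tangent vector and $\theta\in[0,\pi]$ is independent of $(\mathbf x,\mathbf v)$. We have $\mathbb E\cos\theta=e^{-dt_0}$ and $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$, so $\mathbb E\theta\le\pi\sqrt{dt_0/2}$.

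The geodesic flow preserves the law of $(\mathbf x,\mathbf v)$. Every smooth $g$ therefore satisfies

$$\mathbb E|g(\mathbf x)-g(\mathbf x')|\le\mathbb E\theta\;\mathbb E|\mathbf v\cdot\nabla g(\mathbf x)|\le\pi\sqrt{t_0/2}\;\|\nabla g\|_{L^1}.$$

By approximation, a cap of radius $\alpha$ separates $\mathbf x$ from $\mathbf x'$ with probability at most $\pi\sqrt{t_0/2}\,S'(\alpha)$.

Each set $\{h>y\}$ is a cap, say of radius $\alpha(y)$. Since $h\ge0$,

$$\big(h(\mathbf x)-h(\mathbf x')\big)^2\le|h(\mathbf x)^2-h(\mathbf x')^2|=\int_0^\infty2y\,\big|\mathbf 1\{h(\mathbf x)>y\}-\mathbf 1\{h(\mathbf x')>y\}\big|\,dy .$$

Combining this with Equation A9,

$$\sum_{j\ge k/2}\|h_j\|^2\le\frac{3.52}{\sqrt{\Lambda_k}}\int_0^\infty2yS'(\alpha(y))\,dy .$$

Now apply Lemma 1(ii) and $\Lambda_k\ge\frac23k(k+d)$, noting that $3.52\sqrt{7.5}<10$. ∎

#### 4.4 Proof of Theorem 3

Take $j=\lceil k/2\rceil-1$. Monotonicity of the dimensions $N_i$ gives $n_j\le n_k/2$. Part (a) now follows from Lemmas 4 and 6.

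For part (b), Lemma 4 gives $q(j,k)\ge1/(16A)$. For each neuron $h$, define

$$y_1=\inf\{y\ge0:f(y)\le f_{\rho_-}\},\qquad y_2=\inf\{y\ge0:f(y)\le f_{\rho_+}\},$$

and split

$$h=\min(h,y_1)+\min\big((h-y_1)_+,\ y_2-y_1\big)+(h-y_2)_+ .$$

We bound the power of each part at frequencies $j+1,\dots,k$, summed over neurons and divided by $\mathbb E\|\mathbf h\|^2$.

- The first part is zero if $\rho_-=0$. Otherwise its nonempty level sets have measure above $f_{\rho_-}$, and Lemma 6 bounds its share by $10\sqrt{(\rho_-+1)/k}=1/(144A)$.
- The second part has squared norm $\int_{y_1}^{y_2}2(y-y_1)f(y)\,dy$. Its share is at most $\nu([f_{\rho_+},f_{\rho_-}])$.
- The third part has coding level at most $f_{\rho_+}$, since $f(y)$ is right-continuous. Lemma 5, with $\ell=\max(s,s^{2/3})$, bounds its share by $e^{1-ms/2}=e/(400A)<1/(144A)$.

The triangle inequality gives

$$\frac1{4\sqrt A}\le\sqrt{q(j,k)}\le\frac2{12\sqrt A}+\sqrt{\nu([f_{\rho_+},f_{\rho_-}])},$$

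which proves (b). ∎

### 5 Threshold-linear neurons and noisy readouts

#### 5.1 Proof of Proposition 4

For fixed $k$ and large $D$, we have $n_{k-1}\le n_k/2$. By Lemma 4, it suffices to show that every threshold-linear neuron has at most a share $Ck^{-2/3}$ of its power at frequency $k$.

Up to scale, a nonconstant neuron is $(z-\theta_D)_+$ with $z=\sqrt D\,\mathbf u\cdot\mathbf x$. By compactness, we may consider a sequence along which $D\to\infty$ and $\theta_D\to\theta\in[-\infty,\infty]$.

If $\theta=+\infty$, the coding level tends to zero. Since $f_\rho\ge e^{-2\rho}$ and $m\ge\frac12$, Lemma 5 shows that the share tends to zero. If $\theta=-\infty$, the neuron differs from the constant $|\theta_D|$ by a function of norm at most one, and the share again tends to zero.

For finite $\theta$, the variable $z$ converges with all its moments to a standard normal variable $Z$, with density $\varphi$. The orthonormal polynomial of degree $k$ converges to the Hermite polynomial $\mathrm{He}_k/\sqrt{k!}$. After two integrations by parts, the limiting share is

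$$\frac{\varphi(\theta)^2\,\mathrm{He}_{k-2}(\theta)^2}{k!\;\mathbb E(Z-\theta)_+^2}\le\frac{C(1+|\theta|)^3}{k^2}H(\theta),\qquad H=\frac{\varphi\,\mathrm{He}_{k-2}^2}{(k-2)!}.$$

Here we used $\mathbb E(Z-\theta)_+^2\ge c\varphi(\theta)(1+|\theta|)^{-3}$, obtained by integrating over $[\theta,\theta+(1+|\theta|)^{-1}]$.

The classical bound $\sup H\le Ck^{-1/6}$ (Szegő, 1975, Section 8.91) gives a share of at most $Ck^{-2/3}$ when $|\theta|\le10\sqrt k$.

Suppose instead that $|\theta|>10\sqrt k$. The roots of $\mathrm{He}_{k-2}$ are symmetric and have modulus below $2\sqrt k$, so $|\mathrm{He}_{k-2}(\theta)|\le|\theta|^{k-2}$. Using $\theta^{2n}/n!\le4^ne^{\theta^2/4}$, we obtain $H\le4^ke^{-\theta^2/4}\le e^{-\theta^2/5}$. The share is then at most $Ck^{-2}$. ∎

#### 5.2 Proof of Proposition 5

The lower bounds use the learning rule only through Lemma 4, which also holds for $R_k/4$.

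For the upper bound, use the weights $\mathbf w^*$ of Section 3.1, with $\delta$ a small absolute constant. At signal-to-noise ratio $R$, Equation A5 gives $\tau^2\le13M/R$. By Equation A6, the expected error on the task of bandwidth $k$ is at most

$$(1-\delta)^{-1}\Big(\frac{4\Gamma}M+\frac{52\Gamma}R\Big).$$

This is at most $1/4$ when $R=C\Gamma$, so some realization of the layer has $R_k\le C\varepsilon^{-3/2}n_k$. ∎
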